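\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{corollary*}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A dimension-free bound on the systematic error of physical quantum state estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
State tomography that always returns a density matrix is biased. We bound the unavoidable bias in terms of the
number of observables of interest, whatever the finite dimension of the system. For any $m$ observables fixed in
advance, a collective measurement on $N$ copies returns a density matrix with bias $O(m/N)$ on all their linear
combinations of unit spectral range, even if the copies are correlated. For independent copies the mean square of
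the largest error is $O(m/N)$ as well. Both orders are optimal for anticommuting observables when $N\ge m\ge2$.
The remaining bias can be subtracted exactly with a second physical scheme, which yields a dimension-free
monogamy inequality for entanglement.
\end{abstract}

\maketitle

\textit{Introduction.}---An experiment on a large quantum system rarely aims at every entry of the density matrix.
It aims at a few fidelities, the terms of a Hamiltonian, or the few-body marginals. The reported values should be
correct on average, and they should also be physical, i.e., belong to one density matrix.

Schwemmer \textit{et al.}\ showed that these demands conflict~\cite{schwemmer}. They proved that full tomography
with a physical output is always biased. For maximum likelihood and least squares they found a bias that exceeds
the usual error bars and grows with the number of qubits. The origin and relevance of this effect have been
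discussed repeatedly~\cite{sugiyama,shang,knips}. This leaves open how much systematic error physicality enforces
on a given set of observables. The possible expectation values form a convex set that in general has no symmetry,
and for few-body marginals even membership in it is hard to decide~\cite{liu}.

In this Letter we show that for $m$ observables and $N\geq m\geq 2$ copies the smallest achievable bias is of
order $m/N$ in the worst case. The dimension of the system does not enter. The upper bound uses weak collective
measurements with feedback, together with a deliberate loss of copies that cancels the harmful part of the
back-action. It holds for drifting and correlated sources. We also show that the residual bias can be measured
and subtracted exactly, and we derive a monogamy inequality of optimal order from this.

\textit{Physical estimates of selected observables.}---Let $A_1,\dots,A_m$, $m\geq1$, be Hermitian operators on a
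space $\mathcal H$ of finite dimension $d$. We take $\openone,A_1,\dots,A_m$ to be linearly independent and call
their real span $S$. The effects in $S$ form the set $\mathcal E=\{E\in S:0\le E\le\openone\}$. We regard states as
linear functionals on $S$, $\sigma(A)=\tr(\sigma A)$, and measure errors by
\begin{equation}
\|u\|_S=\max_{E\in\mathcal E}|u(E)| .
\end{equation}
Thus $\|\sigma-\varrho\|_S$ is the largest error of any observable in $S$, in units of its spectral range. For
full tomography, $m=d^2-1$, it is the trace distance.

A \emph{physical scheme} $\hat\sigma$ is a measurement $\{M_i\}$ on $\mathcal H^{\otimes N}$ with finitely many
results, together with a density matrix $\sigma_i$ for each result. The source may emit any state $\Omega$ of the
$N$ copies. The target is the average $\bar\varrho$ of its $N$ one-copy marginals, so that $\bar\varrho=\varrho$
for $\Omega=\varrho^{\otimes N}$. The bias is $\|\E\hat\sigma-\bar\varrho\|_S$.

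For full tomography of identical copies much is known. The optimal squared error is of order
$d^2/N$~\cite{odonnell,haah}, and unbiased estimators attain it~\cite{psw}. Random purification followed by optimal
pure state estimation~\cite{hayashi,pstw} is a physical scheme with
\begin{equation}
\E\hat\sigma=\frac{N\varrho+d\openone}{N+d^2}.
\label{eq:full}
\end{equation}
These constructions rely on unitary symmetry and need $N\gtrsim d^2$. Shadow tomography~\cite{aaronson} estimates
selected observables with far fewer copies, and it has dimension-free versions~\cite{sinha,jhl}. It controls the
statistical error, however. If its output is projected onto the physical values, the resulting guarantee on the
bias decays only as $N^{-1/2}$.

\textit{The unavoidable bias.}---Our main result is an analogue of Eq.~\eqref{eq:full} for arbitrary observables
and sources.

\begin{theorem*}
For every $S$ as above and every $N\ge1$ there are physical schemes $\hat\sigma$ and $\hat\sigma'$ such that, with
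$\varepsilon=800\,m/N$,
\begin{equation}
(1+\varepsilon)\,\E\hat\sigma(A)-\varepsilon\,\E\hat\sigma'(A)=\bar\varrho(A)
\label{eq:main}
\end{equation}
for all $A\in S$ and all states $\Omega$. In particular,
\begin{equation}
\|\E\hat\sigma-\bar\varrho\|_S\le\frac{\varepsilon}{1+\varepsilon}.
\label{eq:bias}
\end{equation}
If $\Omega=\varrho_1\otimes\dots\otimes\varrho_N$, then also
\begin{equation}
\E\|\hat\sigma-\bar\varrho\|_S^2\le c\,\frac mN
\label{eq:mse}
\end{equation}
with a universal constant $c$.
\end{theorem*}

The measurement is described below, and the proof is given in the Supplemental Material (SM). For example, take
all one- and two-body correlations of $q$ qubits together with the fidelity to a target state. One global density
matrix then reproduces all of them with bias $O(q^2/N)$, whereas Eq.~\eqref{eq:full} needs $N\gtrsim4^q$.

Equation~\eqref{eq:main} also gives an exactly unbiased estimate that is nearly physical. Fix a state $\tau$. With
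probability $(1+\varepsilon)/(1+2\varepsilon)$ run the first scheme and report
$\tau+(1+2\varepsilon)(\hat\sigma-\tau)$. Otherwise run the second and report
$\tau-(1+2\varepsilon)(\hat\sigma'-\tau)$. The result has unit trace and mean $\bar\varrho$ on $S$. The total weight
of its negative eigenvalues is at most $3\varepsilon$ on average.

The order $m/N$ cannot be improved, and measurements on single copies do not reach it.

\begin{proposition*}
Let $m\ge2$ and let the $A_a$ anticommute pairwise with $A_a^2=\openone$. For every physical scheme, the bias and
the mean squared error $\E\|\hat\sigma-\varrho\|_S^2$, each maximized over $\Omega=\varrho^{\otimes N}$, are at
least
\begin{equation}
\frac14\,\frac{m-1}{N+m-1}.
\end{equation}
If the copies are measured one after another, each once and possibly adaptively, the same holds with $(m-1)^2$ in
place of $m-1$.
\end{proposition*}

\begin{proof}
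We use a van Trees argument in the manner of Ref.~\cite{gill}. Let $x$ be uniform on the unit sphere of
$\mathbb R^m$ and let $\varrho_x=(\openone+x\cdot A)/d$. The estimate gives a vector $v_a=\hat\sigma(A_a)$ with
$|v|\le1$ and $\|\hat\sigma-\varrho_x\|_S=|v-x|/2$. Put $v_\perp=v-(v\cdot x)x$, $s=\E(v\cdot x)$ and
$r=\E|v_\perp|^2$, where the averages include $x$. Physicality implies $r\le1-s^2$.

On the sphere the function $v\cdot x$ has gradient $v_\perp$ and Laplacian $-(m-1)\,v\cdot x$. Let $p_i(x)$ be the
probability of result $i$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}
(m-1)|s|=\Big|\sum_i\int\nabla p_i\cdot v_{i\perp}\,dx\Big|\le\sqrt{rI},
\end{equation}
where $I$ is any upper bound on $\sum_i|\nabla p_i|^2/p_i$. Terms with $p_i=0$ have zero gradient and are omitted.
With $Q=(m-1)^2/[I+(m-1)^2]$ we obtain $1-s^2\ge Q$. Hence the largest bias is at least $(1-s)/2\ge Q/4$. Moreover,
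$\E|v-x|^2\ge (m-1)^2s^2/I+(1-s)^2\ge Q$.

For a unit vector $e\perp x$, the symmetric logarithmic derivative of $\varrho_x$ along $e$ is $e\cdot A$. The
quantum Fisher information is therefore one per copy and direction, and we may take
$I=N(m-1)$~\cite{braunstein}. A measurement on one copy has probabilities $t_i(1+x\cdot\ell_i)$ with $t_i\geq0$,
$|\ell_i|\le1$, $\sum_it_i=1$ and $\sum_it_i\ell_i=0$. Its contribution to $I$ is
\begin{equation}
\sum_i\frac{t_i|\ell_{i\perp}|^2}{1+x\cdot\ell_i}\le\sum_it_i(1-x\cdot\ell_i)=1 .
\end{equation}
By the chain rule for the Fisher information we may take $I=N$ for an adaptive sequence.
\end{proof}

Consequently the bias can be made negligible against the shot noise scale $N^{-1/2}$ once $N\gg m^2$, and in the
worst case not earlier.

\textit{Estimation by weak measurement and loss.}---Let $N\ge2$. The scheme runs for a large even number $K$ of
rounds. It keeps a linear estimate $z_k$, which is a functional on $S$, and a set of $\nu$ copies still in use.
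Initially $\nu=N$. A bar over an operator denotes its average over the copies in use.

For a probability distribution $\pi$ on $\mathcal E$, let $L_\pi$ be its mean and $C_\pi$ its covariance matrix in
fixed coordinates on $S$. For a functional $Z$ define
\begin{equation}
\Psi(Z)=\max_\pi\,[\ln\det C_\pi-Z(L_\pi)].
\label{eq:psi}
\end{equation}
The measurement strength is set by
\begin{equation}
\eta_k^2=\frac{mN^2(k+1)}{16K^2},\qquad g_k=\frac{\eta_k^2}{4m\nu^2}.
\end{equation}
Round $k=0,\dots,K-1$ has four steps.

{\it i}) Solve Eq.~\eqref{eq:psi} for $Z_k=(Nk/K)z_k$, with $Z_0=0$. Call the optimal mean $L_k$. Write the optimal
covariance as $\sum_{a=0}^mb_a\otimes b_a$ with $b_a\in S$ and $b_0\propto\openone$. Put
$\Lambda=\sum_{a=1}^mb_a^2$. Then $0\le\Lambda\le L_k\le\openone$, see SM\,1.

{\it ii}) Draw $a$ uniformly from $\{1,\dots,m\}$. Perform the measurement with results $\xi=\pm1$ and Kraus
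operators $[(\openone+\xi\eta_k\bar b_a)/2]^{1/2}$. Define the signal $u_k$ by $u_k(\openone)=1$,
$u_k(b_a)=m\xi/\eta_k$, and $u_k(b_{a'})=0$ for all other $a'\ge1$.

{\it iii}) If $\nu>\lceil N/2\rceil$, draw one of the copies in use uniformly. Measure it with Kraus operators
$G^{1/2}$ and $(\openone-G)^{1/2}$, where $G=\nu g_k(\openone-\Lambda)$. If the first result occurs, remove that
copy.

{\it iv}) Set $z_{k+1}=(kz_k+3u_k)/(k+3)$.

At the end, draw $J$ uniformly from $\{K/2,\dots,K-1\}$. Write
\begin{equation}
z_J=(1+t)\hat\sigma_0-t\hat\tau\quad\text{on }S
\label{eq:output}
\end{equation}
with density matrices $\hat\sigma_0,\hat\tau$ and the smallest possible $t\ge0$, and report $\hat\sigma_0$.

Step {\it i}) is a $D$-optimal design~\cite{kiefer} with a linear cost. It measures an effect more precisely when
its estimated value is close to zero, and this keeps $z_k$ nearly physical. Shaping noise by a barrier function is
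an idea from bandit optimization~\cite{abernethy}. Weak measurements of copy averages as in step {\it ii}) have
been used for tomography before~\cite{silberfarb,rothblum,sinha}.

Step {\it iii}) is needed because step {\it ii}) changes an observable by
$g_k(\sum_ab_aAb_a-\Lambda\circ A)$, where $X\circ Y=(XY+YX)/2$. Averaged over the run, the design makes
$\langle\Lambda\rangle$ of order $m/N$. This controls the first term, but the second can be as large as
$\langle\Lambda\rangle^{1/2}$. The loss replaces $\Lambda\circ A$ by a product in which $\Lambda$ and $A$ act on
\emph{different} copies, and that product is of order $\langle\Lambda\rangle$ (SM\,2).

The scheme $\hat\sigma_0$ already has bias $O(m/N)$ (SM\,3) and obeys Eq.~\eqref{eq:mse} (SM\,4). Its residual bias
consists mainly of further averages over copies. These can be estimated in the same way, and an induction on $N$
gives the exact identity~\eqref{eq:main} (SM\,5).

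\textit{Monogamy of entanglement.}---Since Eq.~\eqref{eq:main} holds for every $\Omega$, it is an identity between
operators. It therefore also applies when the copies are entangled with another system. A state $\omega_{RB}$ is
called $N$-extendible if some state on $RB_1\cdots B_N$ has $\omega$ as each of its marginals on $RB_j$~\cite{dps}.

\begin{corollary*}
Let $W=X_0\otimes\openone+\sum_{a=1}^mX_a\otimes A_a$, with Hermitian $X_a$ and $A_a$ on finite-dimensional
spaces, take values in $[h_-,h_+]$ on product states. Then every $N$-extendible state satisfies
\begin{equation}
\tr(W\omega)\le h_++800\,\frac mN\,(h_+-h_-).
\end{equation}
For $N\ge m\ge2$ the coefficient $800\,m/N$ cannot be replaced by any number below $(m-1)/(6N)$.
\end{corollary*}

\begin{proof}
Apply either scheme of the Theorem to $B_1\cdots B_N$ and prepare the reported state. This produces separable
states $\zeta$ and $\zeta'$ with $\tr(W\omega)=(1+\varepsilon)\tr(W\zeta)-\varepsilon\tr(W\zeta')$, which proves the
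bound.

For the converse take $W=\sum_aA_a\otimes A_a$ with the observables of the Proposition, so that $h_\pm=\pm1$. In the
state $(\openone/d)\otimes\varrho_x^{\otimes N}$ the square of $\sum_aA_a\otimes\bar A_a$ has mean $1+(m-1)/N$. This
operator thus has an eigenvalue of modulus at least $1+(m-1)/(3N)$. Averaging the eigenstate over permutations of
the $B_j$ gives an $N$-extendible state with that value for $W$ or for $-W$.
\end{proof}

The familiar trace-norm bounds of order $1/N$ depend on the dimension~\cite{ckmr,nop,jwx}. The
information-theoretic bounds for restricted measurements~\cite{bcy} and for general convex state
spaces~\cite{zeiss} decay as $N^{-1/2}$. In the Corollary only the number of terms enters. The error is also
relative to the range of $W$ on product states, which can be much smaller than its norm.

\textit{Conclusion.}---With collective measurements, physicality costs a systematic error of order at most $m/N$
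for $m$ observables chosen in advance. This is the square of the worst-case statistical error, and no better bound
holds for all observables. Special families can do better; commuting observables, for instance, need no bias at
all.

The result concerns the number of copies. We have not optimized the constants, the measurements are assumed ideal,
and step {\it i}) is not claimed to be efficient in the number of qubits. The reported state carries no guarantee
outside $S$. It remains open whether the same bias is compatible with a variance $O(1/N)$, free of $m$, for each
single observable once $N\gtrsim m^2$.

\onecolumngrid
\appendix
\section{Supplemental Material}

Throughout, $n=m+1=\dim S$, and $\|\cdot\|$ is the operator norm. Constants in terms $O(K^{-1})$ and $O(K^{-2})$
depend only on $m$ and $N$. All other implied constants are universal. We take $K\ge N^2$ sufficiently large in
terms of $m$ and $N$. In particular $\eta_k\le1/2$ and $\nu g_k\le1/2$, so the measurements are well defined.

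\section{SM\,1: The optimal design}

The set $\mathcal E$ is compact and has interior points in $S$. The maximum in Eq.~\eqref{eq:psi} is therefore
attained, with an invertible covariance. Fix a maximizer $\pi$ for $Z$, with mean $L$ and covariance $C$. For
functionals $u$ and for $A\in S$ put
\begin{equation}
\|u\|_C^2=u^TCu=\mathrm{Var}_\pi\,u(E),\qquad \|A\|_{C^{-1}}^2=A^TC^{-1}A,\qquad w=n-Z(L).
\end{equation}
The two norms are dual to each other.

\begin{lemma}
For all $E\in\mathcal E$, all functionals $U,Z'$ and all $\lambda,\theta\in(0,1]$,
\begin{align}
\|E-L\|_{C^{-1}}^2&\le w+Z(E),\label{eq:kw}\\
\Psi\big(\lambda(Z+U)\big)&\le\Psi(Z)+n\ln\frac1\lambda-(1-\lambda)w-\lambda U(L)+\frac\lambda4\|U\|_C^2,
\label{eq:smooth}\\
\Psi(Z)-\Psi(Z')&\le2n\ln\frac1\theta+\theta Z'(L)+w-n.\label{eq:compare}
\end{align}
In particular $w\ge0$, and $Z(E)\ge-w$ on $\mathcal E$.
\end{lemma}

\begin{proof}
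Mix $\pi$ with a point mass of weight $p$ at $E$. The covariance becomes $(1-p)C+p(1-p)(E-L)(E-L)^T$. The derivative
of the objective at $p=0$ is $-n+\|E-L\|_{C^{-1}}^2-Z(E-L)$, and it cannot be positive. This is
Eq.~\eqref{eq:kw}. The case $E=0$ gives $w\ge0$.

Let $\pi'$ have mean $L'$ and covariance $C'$. Averaging Eq.~\eqref{eq:kw} over $\pi'$ gives
\begin{equation}
\tr(C^{-1}C')+\|L'-L\|_{C^{-1}}^2\le w+Z(L').
\label{eq:kwavg}
\end{equation}
Applying $\ln x\le x-1$ to the eigenvalues of $\lambda C^{-1}C'$ gives
$\ln\det C'\le\ln\det C+n\ln(1/\lambda)+\lambda\tr(C^{-1}C')-n$. Since $\ln\det C=\Psi(Z)+n-w$, we find
\begin{equation*}
\ln\det C'-\lambda(Z+U)(L')\le\Psi(Z)+n\ln\frac1\lambda-(1-\lambda)w-\lambda U(L)
-\lambda\big[\|L'-L\|_{C^{-1}}^2+U(L'-L)\big].
\end{equation*}
The bracket is at least $-\|U\|_C^2/4$, which proves Eq.~\eqref{eq:smooth}.

Finally, the distribution of $\theta E$ with $E\sim\pi$ is admissible. Hence
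$\Psi(Z')\ge\ln\det C+2n\ln\theta-\theta Z'(L)$, which is Eq.~\eqref{eq:compare}.
\end{proof}

For step {\it i}), take a basis $b_0,\dots,b_m$ of $S$ that is orthonormal for $\|\cdot\|_{C^{-1}}$ and has
$b_0\propto\openone$. Then $C=\sum_ab_a\otimes b_a$ and $\|u\|_C^2=\sum_au(b_a)^2$. Applying the multiplication map
$X\otimes Y\mapsto XY$ to $C$ yields
\begin{equation}
\sum_{a=0}^mb_a^2=\E_\pi(E-L)^2=\E_\pi E^2-L^2\le L\le\openone .
\end{equation}
Thus $\|b_a\|\le1$ and $\Lambda\le L$. Since $\|b_0\|\le1$, the signal of round $k$ satisfies
\begin{equation}
\|u_k\|_C^2\le1+\frac{m^2}{\eta_k^2}=1+\frac{16mK^2}{N^2(k+1)}.
\label{eq:signal}
\end{equation}

\section{SM\,2: Back-action and loss}

Let $\langle\cdot\rangle_k$ denote expectation values in the state conditioned on the record before round $k$. Let
$y_k$ be the average one-copy marginal of the copies in use, $y_k(A)=\langle\bar A\rangle_k$. Then $y_0=\bar\varrho$.
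Given $a$, the result $\xi$ has mean $\eta_ky_k(b_a)$. Therefore
\begin{equation}
\E[u_k\,|\,\text{record before round }k]=y_k\quad\text{on }S.
\label{eq:mean}
\end{equation}
Since $\nu\ge N/2$ at all times,
\begin{equation}
g_k\le\gamma_k:=\frac{k+1}{16K^2},\qquad\sum_k\gamma_k\le\frac1{16}.
\end{equation}
Put $\chi_k=1$ if step {\it iii}) is carried out in round $k$, and $\chi_k=0$ otherwise. Write
$T(A)=\sum_{a=1}^mb_aAb_a$. A superscript $(j)$ indicates the copy on which an operator acts, and $\avg$ denotes an
average over the copies in use.

\begin{lemma}
For each copy $j$ let $A^{(j)}$ be Hermitian with $\|A^{(j)}\|\le1$. It may depend on $j$, and it may also act on an
unmeasured auxiliary system that belongs to copy $j$ alone. Given the earlier record, the mean change of
$\langle\avg_jA^{(j)}\rangle$ in round $k$ is
\begin{equation}
\chi_kg_k\Big\langle\avg_jT(A^{(j)})-\avg_{i\ne j}\Lambda^{(i)}A^{(j)}\Big\rangle_k+\langle R_k\rangle_k .
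\label{eq:drift}
\end{equation}
The operator $R_k$ is linear in the $A^{(j)}$. It satisfies $\|R_k\|\le r_k$, where $r_k$ does not depend on the
$A^{(j)}$ and $\sum_k\E r_k\le1/N$.
\end{lemma}

\begin{proof}
Let $X=\avg_jA^{(j)}$. In the Heisenberg picture, step {\it ii}) with index $a$ maps $X$ to
$X-\frac18\eta_k^2[\bar b_a,[\bar b_a,X]]+O(\eta_k^4)$. The double commutator equals
$\nu^{-2}\avg_j[b_a^{(j)},[b_a^{(j)},A^{(j)}]]$, and $\eta_k^2=O(K^{-1})$. Averaging over $a$ gives
\begin{equation}
X+g_k\avg_j\big[T(A^{(j)})-\Lambda^{(j)}\circ A^{(j)}\big]+O(K^{-2}).
\label{eq:weak}
\end{equation}

Suppose that step {\it iii}) selects copy $i$. Let $X_i=\avg_{j\ne i}A^{(j)}$, so that
$X=A^{(i)}/\nu+(1-1/\nu)X_i$. The average over the copies that remain is mapped to
\begin{equation*}
\sqrt{\openone-G^{(i)}}\,X\sqrt{\openone-G^{(i)}}+G^{(i)}X_i
=X+\frac1\nu\big[G^{(i)}X_i-G^{(i)}\circ A^{(i)}\big]+O(K^{-2}).
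\end{equation*}
Insert $G=\nu g_k(\openone-\Lambda)$ and average over $i$. The part without $\Lambda$ vanishes because
$\avg_iX_i=X$. What is left is
\begin{equation}
X+g_k\Big[\avg_i\Lambda^{(i)}\circ A^{(i)}-\avg_{i\ne j}\Lambda^{(i)}A^{(j)}\Big]+O(K^{-2}).
\label{eq:loss}
\end{equation}
The map of step {\it ii}) differs from the identity by $O(K^{-1})$. The changes in Eqs.~\eqref{eq:weak}
and~\eqref{eq:loss} therefore add up to an error $O(K^{-2})$, and the terms $\Lambda\circ A$ cancel. If $\chi_k=0$,
we put the whole change in Eq.~\eqref{eq:weak} into $R_k$. So we may take $r_k=2\gamma_k(1-\chi_k)+O(K^{-2})$.

It remains to bound the probability of $\chi_k=0$. Whatever the record, a copy is removed in round $k$ with
probability at most $\nu g_k\le N\gamma_k/2$. These numbers sum to at most $N/32$. The number $D$ of removed copies
thus obeys $\E D\le N/32$ and $\E e^D\le e^{(e-1)N/32}\le e^{N/16}$. The event $\chi_k=0$ requires
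$D\ge\lfloor N/2\rfloor\ge N/3$, so its probability is at most $e^{-N/4}\le2/N$. Hence
$\sum_k\E r_k\le1/(4N)+O(K^{-1})\le1/N$.
\end{proof}

If $0\le A^{(j)}\le\openone$, both averages in Eq.~\eqref{eq:drift} lie between $0$ and $\bar\Lambda\le\bar L_k$. The
mean change in round $k$ then has modulus at most $\gamma_ky_k(L_k)+r_k$. Define
\begin{equation}
\delta=\sum_k\gamma_k\,\E y_k(L_k)+\frac1N .
\end{equation}
For every effect $E$ that is determined by the record before round $k$, it follows that
\begin{equation}
|\E y_j(E)-\E y_k(E)|\le\delta\qquad(j\ge k).
\label{eq:delta}
\end{equation}

\section{SM\,3: The linear estimate stays nearly physical}

Let $w_k=n-Z_k(L_k)$ and $\kappa=N/K$. Put $\alpha_k=\kappa(k+1)\,\E y_k(L_k)$. Let $w_{\rm av}$ and
$\alpha_{\rm av}$ be the averages of $\E w_k$ and $\alpha_k$ over $k=0,\dots,K-1$. Both are nonnegative, and
$N\delta=\alpha_{\rm av}/16+1$.

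\begin{lemma}
For every state $\Omega$,
\begin{equation}
w_{\rm av}+\alpha_{\rm av}\le46n,\qquad\delta\le\frac{4n}N,\qquad\E t\le\frac{184n}N .
\label{eq:bounds}
\end{equation}
\end{lemma}

\begin{proof}
Step {\it iv}) reads $Z_{k+1}=\lambda(Z_k+3\kappa u_k)$ with $\lambda=(k+1)/(k+3)$. Let $f_k=\E\Psi(Z_k)$. We apply
Eq.~\eqref{eq:smooth}, multiply by $k+3$, and take expectations using Eq.~\eqref{eq:mean}. We have
$(k+3)\ln(1/\lambda)\le6$. Equation~\eqref{eq:signal} and $K\ge N^2$ give
$(k+1)\kappa^2\|u_k\|_C^2\le1+16m\le16n$. Since $6+\frac94\cdot16=42$, we obtain
\begin{equation}
2\,\E w_k+3\alpha_k\le42n+(k+3)(f_k-f_{k+1}).
\label{eq:step}
\end{equation}
Summation by parts gives
\begin{equation}
\sum_{k=0}^{K-1}(k+3)(f_k-f_{k+1})=2(f_0-f_K)+\sum_{k=0}^{K-1}(f_k-f_K).
\label{eq:parts}
\end{equation}

To bound $f_k-f_K$ we solve the recursion of step {\it iv}):
\begin{equation}
z_l=\sum_{j<l}c_{lj}u_j,\qquad c_{lj}=\frac{3(j+1)(j+2)}{l(l+1)(l+2)},\qquad\sum_{j<l}c_{lj}=1 .
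\label{eq:weights}
\end{equation}
Hence $z_K=\mu_kz_k+\sum_{j\ge k}c_{Kj}u_j$ with $0\le\mu_k\le k/K$. Take $\theta=(k+1)/K$, so that
$\theta Z_K=\kappa(k+1)z_K$. The term $\kappa(k+1)\mu_kz_k(L_k)$ is $Z_k(L_k)\le n$ times a number in $[0,1]$, so it
is at most $n$. By Eqs.~\eqref{eq:mean} and~\eqref{eq:delta}, the signals with $j\ge k$ contribute at most
$\alpha_k+N\delta$ to $\theta\,\E Z_K(L_k)$. Equation~\eqref{eq:compare} now yields
\begin{equation}
f_k-f_K\le2n\ln\frac K{k+1}+\E w_k+\alpha_k+N\delta .
\label{eq:gap}
\end{equation}
For $k=0$ we have $w_0=n$ and $\E z_K(L_0)\le1$. Equation~\eqref{eq:compare} then gives
$2(f_0-f_K)\le4n\ln K+2\le nK$ for large $K$.

Insert these bounds into Eqs.~\eqref{eq:step} and~\eqref{eq:parts}, and use $\ln(K^K/K!)\le K$. The result is
\begin{equation*}
w_{\rm av}+2\alpha_{\rm av}\le45n+N\delta=45n+\alpha_{\rm av}/16+1 .
\end{equation*}
This proves the first two claims.

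By Lemma~1, $z_J(E)\ge-t_0$ on $\mathcal E$, where $t_0=2w_J/N$. Every $A\in S$ with $\|A\|\le1$ has the form
$2E-\openone$ with $E\in\mathcal E$, and $z_J(\openone)=1$. Applying this to $A$ and $-A$ gives
$|z_J(A)|\le1+2t_0$. By the Hahn--Banach theorem, $z_J$ is represented by a Hermitian operator of unit trace and
trace norm at most $1+2t_0$. Its negative part has trace at most $t_0$. Thus $t\le t_0$ in Eq.~\eqref{eq:output}.
Since $\E w_J\le2w_{\rm av}$, the last claim follows.
\end{proof}

Equations~\eqref{eq:mean}, \eqref{eq:delta} and~\eqref{eq:weights} give $\|\E z_J-\bar\varrho\|_S\le\delta$.
Moreover $\|\hat\sigma_0-z_J\|_S\le t$. The bias of $\hat\sigma_0$ is therefore at most $188n/N$ for every $\Omega$.

\section{SM\,4: Statistical error}

\begin{lemma}
If $\Omega=\varrho_1\otimes\dots\otimes\varrho_N$, then $\E\|\hat\sigma_0-\bar\varrho\|_S^2=O(m/N)$.
\end{lemma}

\begin{proof}
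The error is at most one, so we may assume $N\ge m$. Let $s_k$ be the average of the initial states $\varrho_i$ over
the copies in use before round $k$. Then
\begin{equation}
\hat\sigma_0-\bar\varrho=(\hat\sigma_0-z_J)+\sum_{k<J}c_{Jk}(u_k-y_k)+\sum_{k<J}c_{Jk}(y_k-s_k)
+\sum_{k<J}c_{Jk}(s_k-\bar\varrho).
\label{eq:four}
\end{equation}
It suffices to show $\E\min\{1,\|\cdot\|_S^2\}=O(n/N)$ for each of the four terms. Since $\min\{1,x^2\}\le x$, a
bound $O(n/N)$ on either the mean or the mean square of the norm is enough. For the first term this is
Eq.~\eqref{eq:bounds}.

Let $C_0$ be the covariance of round $0$. There $Z_0=0$ and $w_0=n$, so Eq.~\eqref{eq:kw}, applied to $E$ and to
$0$, gives $\|E\|_{C_0^{-1}}\le2\sqrt n$ on $\mathcal E$. Hence
\begin{equation}
\|u\|_{C_0}^2\le\|u\|_S^2\le4n\|u\|_{C_0}^2 .
\label{eq:norms}
\end{equation}

For fixed $J$, the second term is a sum of martingale differences. Let $C$ be the covariance of round $k$, and let
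$b^a$ be the basis dual to the $b_a$. The random part of $u_k$ is $(m\xi/\eta_k)\,b^a$. Its conditional mean square
in $\|\cdot\|_{C_0}$ is
\begin{equation*}
\frac m{\eta_k^2}\sum_{a=1}^m\|b^a\|_{C_0}^2\le\frac m{\eta_k^2}\tr(C^{-1}C_0)
\le\frac m{\eta_k^2}\,[w_k+Z_k(L_0)]\le\frac{16K^2}{N^2(k+1)}\,(2w_k+N).
\end{equation*}
Here we used Eq.~\eqref{eq:kwavg} and $Z_k(L_0)=Z_k(\openone)-Z_k(\openone-L_0)\le N+w_k$. Since $J\ge K/2$, we have
$c_{Jk}\le12(k+1)/K^2$ and so $c_{Jk}^2\le144(k+1)/K^3$. The second term thus has mean square
$O((w_{\rm av}+N)/N^2)=O(1/N)$ in $\|\cdot\|_{C_0}$. By Eq.~\eqref{eq:norms} it has mean square $O(n/N)$ in
$\|\cdot\|_S$.

For the third term, purify each $\varrho_i$ to $|\psi_i\rangle$ and apply Lemma~2 to
$A^{(i)}=\openone-|\psi_i\rangle\langle\psi_i|$. The quantity $\langle\avg_iA^{(i)}\rangle_k$ vanishes for $k=0$, so
its mean never exceeds $\delta$. The squared trace distance between a state and $|\psi_i\rangle$ is at most
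$\langle A^{(i)}\rangle$. By convexity, $\E\|y_k-s_k\|_S^2\le\delta$ for all $k$. The same bound holds for the convex
combination in Eq.~\eqref{eq:four}.

For the last term, note that removing copy $i$ changes $s_k$ by $(s_k-\varrho_i)/(\nu-1)$. This has norm at most
$2/N$. Given the earlier record, it happens with probability
$\chi_kg_k(1-\langle\Lambda^{(i)}\rangle_k)+O(K^{-2})$. Because $\sum_i(s_k-\varrho_i)=0$, the conditional mean of
$s_{k+1}-s_k$ has norm at most $2\gamma_ky_k(L_k)+O(K^{-2})$. The sum of these conditional means therefore has
expected norm at most $2\delta+O(K^{-1})$. The rest of $s_k-\bar\varrho$ is a martingale. Its mean square in
$\|\cdot\|_{C_0}$ is at most $(2/N)^2\,\E D\le1/(8N)$. Equation~\eqref{eq:norms} and convexity complete the proof.
\end{proof}

\section{SM\,5: Exact removal of the bias and proof of the Theorem}

Call a linear map $\Phi$ from $S$ to Hermitian operators \emph{classical} if
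$\Phi(A)=\sum_i\tr(\sigma_iA)M_i$ with finitely many $\sigma_i\ge0$ and $M_i\ge0$. After normalizing the $\sigma_i$,
a classical map with $\Phi(\openone)=\openone$ describes a physical scheme, and $\tr[\Omega\Phi(A)]$ is its mean. We
say that a map has \emph{cost} at most $\beta$ if it equals $\Phi-\Phi'$ with classical $\Phi,\Phi'$ and
$\Phi'(\openone)\le\beta\openone$. We call $\Phi'$ the negative part. Costs are subadditive.

\begin{lemma}
A linear map $F$ from $S$ to Hermitian operators with $\|F(A)\|\le\|A\|$ has cost at most $n$.
\end{lemma}

\begin{proof}
By Auerbach's lemma, $S$ has a basis $B_1,\dots,B_n$ such that the $B_i$ and their dual functionals $\phi_i$ all have
norm one. By the Hahn--Banach theorem, $\phi_i=\phi_i^+-\phi_i^-$ with positive operators $\phi_i^\pm$ whose traces
sum to one. Write $F(B_i)=Y_i^+-Y_i^-$ with $0\le Y_i^\pm\le\openone$. Then $F(A)=\sum_i\phi_i(A)F(B_i)$ has the
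negative part $\sum_i[\phi_i^+(A)Y_i^-+\phi_i^-(A)Y_i^+]$. At $A=\openone$ this is at most $n\openone$.
\end{proof}

\begin{lemma}
On $N$ copies the map $A\mapsto\bar A$ has cost at most $800\,m/N$. For $N\ge2$ the same holds for
$A\mapsto\bar A-\Phi_0(A)$, where $\Phi_0$ is the classical map of the scheme $\hat\sigma_0$.
\end{lemma}

\begin{proof}
We use induction on $N$, for all $\mathcal H$, $m$ and $S$ at once. The case $N=1$ follows from Lemma~5. For
$N\ge2$ it suffices to prove the second statement, since adding $\Phi_0$ costs nothing.

By the induction hypothesis, on $\lceil N/2\rceil$ copies the averaging map of any span of $\openone$ and at most
$m+1$ further observables has cost at most
\begin{equation}
\varepsilon'=\frac{800(m+1)}{\lceil N/2\rceil}\le\frac{3200\,m}N .
\end{equation}
The same bound holds on any larger set of copies, by averaging over its subsets of size $\lceil N/2\rceil$.

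By Eqs.~\eqref{eq:mean} and~\eqref{eq:weights}, $\E z_J$ is a convex combination of the $\E y_j$ with fixed weights.
Hence $\E z_J=\bar\varrho+\sum_kp_k\,\E(y_{k+1}-y_k)$ with fixed numbers $p_k\in[0,1]$. Equations~\eqref{eq:output}
and~\eqref{eq:drift} give
\begin{equation}
\bar\varrho(A)-\E\hat\sigma_0(A)=\E\big[t(\hat\sigma_0-\hat\tau)(A)\big]-\sum_kp_k\,\E\langle R_k\rangle_k
+\sum_kp_k\,\E\Big[\chi_kg_k\Big\langle\avg_{i\ne j}\Lambda^{(i)}A^{(j)}-\overline{T(A)}\Big\rangle_k\Big].
\label{eq:three}
\end{equation}
Each of the three terms is linear in $\Omega$ and thus defines a map from $S$ to operators on
$\mathcal H^{\otimes N}$. Our bounds hold for every $\Omega$, so they are operator inequalities. The first map has
cost at most $184n/N$ by Eq.~\eqref{eq:bounds}. The second has norm at most $1/N$ by Lemma~2, and hence cost at most
$n/N$ by Lemma~5.

For the third map, fix a record with $\chi_k=1$, so that $\nu-1\ge\lceil N/2\rceil$. The space $T(S)$ has dimension
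at most $m+1$. Applying the induction hypothesis to the span of $\openone$ and $T(S)$, we can write
\begin{equation*}
-\overline{T(A)}=\Phi'(T(A))-\Phi(T(A)),\qquad\Phi'(\openone)\le\varepsilon'\openone .
\end{equation*}
Both terms are classical maps of $A$, because $\tr[\sigma T(A)]=\tr[T(\sigma)A]$ and $T(\sigma)\ge0$. At
$A=\openone$ the negative part equals
$\Phi(\Lambda)=\bar\Lambda+\Phi'(\Lambda)\le\bar\Lambda+\varepsilon'\openone$. Next, for each $i$, decompose the
average of $A$ over the other $\nu-1$ copies and take the tensor product with $\Lambda^{(i)}$. Since
$0\le\Lambda\le\openone$, this shows that $\avg_{i\ne j}\Lambda^{(i)}A^{(j)}$ has cost at most $\varepsilon'$.

These maps act on the copies in use. They are carried back to $\mathcal H^{\otimes N}$ by the adjoint of the
completely positive map that belongs to the record, and this keeps them classical. After summing over records and
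rounds, the negative part at $A=\openone$ has expectation at most
\begin{equation*}
\sum_k\gamma_k\big[\E y_k(L_k)+2\varepsilon'\big]\le\frac{4n}N+\frac{\varepsilon'}8
\end{equation*}
in every state $\Omega$. With $n\le2m$, the total cost of Eq.~\eqref{eq:three} is at most
$189n/N+\varepsilon'/8\le(378+400)\,m/N\le800\,m/N$.
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $N\ge2$. By Lemma~6, $\bar A=\Phi_0(A)+\Phi_1(A)-\Phi'(A)$ with classical maps and
$\Phi'(\openone)\le\varepsilon\openone$. Setting $A=\openone$ shows that $\Phi_1(\openone)=\Phi'(\openone)$. Fix a
state $\tau$ and add $\tau(A)[\varepsilon\openone-\Phi'(\openone)]$ to both $\Phi_1$ and $\Phi'$. Both maps then send
$\openone$ to $\varepsilon\openone$. Hence
\begin{equation}
\frac{\Phi_0+\Phi_1}{1+\varepsilon}\qquad\text{and}\qquad\frac{\Phi'}\varepsilon
\end{equation}
describe physical schemes $\hat\sigma$ and $\hat\sigma'$, and they satisfy Eq.~\eqref{eq:main}.
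Equation~\eqref{eq:bias} follows from
$\E\hat\sigma-\bar\varrho=\frac{\varepsilon}{1+\varepsilon}(\E\hat\sigma'-\bar\varrho)$ on $S$.

The scheme $\hat\sigma$ runs $\hat\sigma_0$ with probability $1/(1+\varepsilon)$. Otherwise its error is at most one.
Lemma~4 therefore gives Eq.~\eqref{eq:mse}.

For $N=1$, Lemma~6 gives $A=\Phi(A)-\Phi'(A)$. Adding the same term to both maps proves Eqs.~\eqref{eq:main}
and~\eqref{eq:bias}, and Eq.~\eqref{eq:mse} is trivial.
\end{proof}

\end{document}
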